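\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{corB}{Corollary B}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[Generic Uniqueness of OT Plans]{Generic Uniqueness of Optimal Transport Plans for $C^2$ Costs on Compact Manifolds of Equal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Kantorovich problem between two compact smooth manifolds of the same dimension, with no twist condition and no restriction on their topology. We prove that a generic cost in $C^2$ has exactly one optimal plan for every pair of marginals with densities in $L\log L$, or in any other superlinear Orlicz class fixed in advance. One residual set of costs serves all these marginals at once. This confirms, in the $C^2$ topology, an expectation of Ahmad, Kim and McCann. When the target has no boundary, the same costs admit continuous densities whose optimal plan is not induced by a map.
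\end{abstract}

\keywords{Optimal transport, Monge--Kantorovich problem, generic uniqueness, compact manifolds, discrete approximation}
\subjclass[2020]{49Q22, 54E52, 42B25}
\maketitle

\section{Introduction}

This paper asks which costs in Optimal Transport (OT) have a unique optimal plan regardless of the densities being transported. Our starting point is Frungillo's work \cite{Fr} on fully discrete approximations of OT on compact spaces, where uniqueness is the hypothesis that makes the discrete plans converge. We first recall the problem and the uniqueness hypotheses, and then state our results.

\subsection*{Briefing on OT}
Let $X,Y$ be compact metric spaces, $c\in C(X\times Y)$, $\mu\in\mathcal P(X)$ and $\nu\in\mathcal P(Y)$. Write $\mathcal A(\mu,\nu)$ for the set of probabilities on $X\times Y$ with marginals $\mu$ and $\nu$. An \emph{optimal plan} is a minimizer in the Kantorovich problem
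\begin{equation}\tag{KP}
\min\Big\{\int c\,d\pi:\ \pi\in\mathcal A(\mu,\nu)\Big\}.
\end{equation}
To discretize (KP), one partitions $X$ and $Y$ into finitely many Borel sets of diameter at most $h$ and moves the mass of each set to one of its points. Following \cite{Fr}, a plan between the resulting measures is an \emph{$h$-plan}. It is \emph{$\varepsilon$-optimal} if its cost exceeds the discrete minimum by at most $\varepsilon$.

\subsection*{Uniqueness Hypotheses}
Two hypotheses govern the results of \cite{Fr}.
\begin{itemize}[leftmargin=40pt]
\item[(KU)] Problem (KP) has exactly one minimizer $\pi_*$.
\item[(SU)] In addition, $\pi_*=(\mathrm{Id}\times T_*)_\#\mu$ for a Borel map $T_*$.
\end{itemize}
Discrete plans converge under (KU), and the maps extracted from them converge under (SU). Frungillo points out the difficulty of finding substantial classes of problems that satisfy (KU) but not (SU). The usual route to uniqueness is the \emph{twist condition}, that is, the injectivity of $y\mapsto\nabla_xc(x,y)$, and it yields (SU).

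This route is closed for differentiable costs on a closed manifold, since $c(\cdot,y)-c(\cdot,y')$ always has critical points. Ahmad, Kim and McCann \cite[Section 4]{AKM0} asked for smooth costs on the two-dimensional torus that give uniqueness for all smooth densities. They expected such costs to be generic, although no example was known to them.

\subsection*{Main Results}
Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous and \emph{superlinear}, meaning that $\Phi(t)/t\to\infty$ as $t\to\infty$. On a compact manifold $X$ with a fixed Riemannian metric, let $\mathcal P_\Phi(X)$ be the set of probabilities with a density $m$ such that $\int\Phi(m)\,d\mathrm{vol}<\infty$. This set contains all bounded densities. For $\Phi(t)=t\log(1+t)$ it contains all densities of finite entropy, hence all those in $L^p$ for some $p>1$.

\begin{thmA}
Let $X$ and $Y$ be compact smooth manifolds of the same dimension $n\ge1$, with or without boundary, and let $\Phi$ be continuous and superlinear. There is a dense $G_\delta$ set $\mathcal R\subset C^2(X\times Y)$ such that \emph{(KU)} holds for every $c\in\mathcal R$, every $\mu\in\mathcal P_\Phi(X)$ and every $\nu\in\mathcal P_\Phi(Y)$.
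\end{thmA}

The set $\mathcal R$ is chosen before the marginals. Our second result shows that this uniqueness does not come from (SU), and that it gives uniform convergence of the discrete scheme in the Wasserstein distances $W_p$.

\begin{corB}
In the setting of Theorem A, the set $\mathcal R$ can be chosen so that every $c\in\mathcal R$ has the following properties.
\begin{enumerate}[label=\roman*)]
\item If $Y$ has no boundary, there are marginals with continuous densities for which \emph{(KU)} holds and \emph{(SU)} fails.
\item Given $M,\delta>0$ and $1\le p<\infty$, there is $h_0>0$ such that $W_p(\pi_h,\pi_*)\le\delta$ whenever both densities satisfy $\int\Phi(m)\,d\mathrm{vol}\le M$ and $\pi_h$ is an $\varepsilon$-optimal $h$-plan with $h,\varepsilon\le h_0$.
\end{enumerate}
\end{corB}

The idea behind Theorem A is as follows. The difference of two optimal plans is a flow without sources, so it moves mass along arbitrarily long chains $x_0,y_0,x_1,y_1,\dots$ of optimally matched points. We add small waves to the cost, using different frequencies in different places. Each wave met by a chain forces the Kantorovich potential to oscillate at its frequency along one whole side of the chain. If every point sees $L$ waves whose Hessians have size $\kappa/\sqrt L$, the perturbation can be kept small in $C^2$, while the oscillation energy picked up at each step is of order $\kappa^2$. A long chain then collects more energy than a semiconcave function can have.

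\subsection*{Related Work and Our Contribution}
For twisted costs, uniqueness is classical \cite{Br,GM1,Le1}. The \emph{subtwist} condition of \cite{CMN,AKM}, which grew out of \cite{GM2}, gives uniqueness without maps, but on a closed manifold it forces the topology of a sphere. McCann and Rifford \cite{MR} introduced the dynamics of chains, related it to uniqueness, and constructed special smooth costs on arbitrary closed manifolds with unique optimal plans for all absolutely continuous marginals. Moameni and Rifford \cite{MoR} proved that continuous costs with this property are dense in $C^0$. When the marginals are fixed \emph{first}, generic uniqueness follows from convexity; see Levin \cite{Le2} and \cite[Appendix A]{MR}, which follows Ma\~n\'e \cite{Ma}. That argument produces a different residual set for each pair of marginals.

To our knowledge, no earlier result gives even a $C^2$-dense set of costs with uniqueness for all smooth densities. Theorem A gives a residual set. Unlike \cite{MR,MoR}, it requires an integrability class to be fixed in advance. It makes no claim about the $C^k$ topology for $k\ge3$.

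We borrow the use of chains and cycles from \cite{MR}. The failure of (SU) in Corollary B is also essentially due to them; what we add is that such costs generically satisfy (KU) throughout $\mathcal P_\Phi$. Several tools have familiar origins. These are the superposition of ever faster waves \cite{Na}, square functions \cite{St,Do}, the choice of a good scale by pigeonholing \cite{Ch}, and affine invariant energies \cite{Zh}. There is also an analogy with the destruction of invariant curves of twist maps in low regularity \cite{Ta}.

\subsection*{Outline}
Section~\ref{s:pert} constructs the perturbations of the cost. Section~\ref{s:net} defines certain limit networks and shows that they cannot exist. Section~\ref{s:blow} extracts such a network from persistent non-uniqueness and proves Theorem A. Section~\ref{s:cor} proves Corollary B. Three standard facts from analysis are collected in the Appendix.

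\section{Perturbation of the Cost}\label{s:pert}

Fix smooth triangulations of $X$ and $Y$, and let $X^\circ,Y^\circ$ be the unions of their open $n$-simplices. We identify all these simplices with Euclidean simplices in one copy of $\R^n$, with pairwise disjoint closures and with Lebesgue measures $|X^\circ|=|Y^\circ|=1$. Put $Z=X^\circ\cup Y^\circ$. Derivatives, norms and densities are computed in these coordinates. They are smooth up to the boundary of each simplex, so the $C^2$ topology is the usual one and Lebesgue measure is comparable to volume.

For a function $f$ differentiable at $x$ and $x'$, its \emph{trapezoid error} is
\[
\tau_f(x,x')=f(x')-f(x)-\tfrac12\big(\nabla f(x)+\nabla f(x')\big)\cdot(x'-x).
\]
It is linear in $f$, and it is $O(\|D^3f\|_\infty|x-x'|^3)$ for smooth $f$ on a convex set. With $\Delta_uf(h)=f(h+u)-f(h)$, expanding both sides gives
\begin{equation}\label{e:third}
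\Delta_u^3f(h)=\frac32\sum_{l=0}^2(-1)^l\,\tau_f\big(h+lu,h+(l+1)u\big)-\frac12\,\tau_f(h,h+3u).
\end{equation}

\subsection{Bonds and Chains}
A \emph{cycle} of a cost $c$ is a critical point, with critical value zero, of
\[
\Gamma_c=\sum_{j=1}^k\big[c(x_j,y_j)-c(x_{j+1},y_j)\big],\qquad x_{k+1}=x_1,\quad k\ge2,
\]
at which the points $x_j\in X^\circ$ are distinct and the points $y_j\in Y^\circ$ are distinct.

\begin{lemma}\label{l:bonds}
Let $c_0$ be smooth, let $B_0\subset Y^\circ$ be a closed box and let $\epsilon,\beta'>0$. There are a smooth cost $c_1$ with $\|c_1-c_0\|_{C^2}<\epsilon$, a constant $K$, and finite families of disjoint closed cubes $A\subset X^\circ$ and $B\subset Y^\circ\setminus\partial B_0$, such that:
\begin{enumerate}[label=\roman*)]
\item each family has total measure at least $1-\beta'$;
\item for any such cubes and all $x,x'\in A$, $y,y'\in B$,
\begin{align*}
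|y-y'|&\le K|\nabla_xc_1(x,y)-\nabla_xc_1(x,y')|,\\
|x-x'|&\le K|\nabla_yc_1(x,y)-\nabla_yc_1(x',y)|;
\end{align*}
\item $c_1$ has no cycles.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the cubes of a grid of side $r$ that lie in $X^\circ$ or in $Y^\circ\setminus\partial B_0$, and shrink them about their centers $x_A,y_B$ by a factor $1-\vartheta$. For $\vartheta$ small, i) holds for all small $r$. Let $\zeta_A,\zeta_B$ be cutoffs equal to $1$ on the shrunken cubes and supported in the original ones, with $j$-th derivatives $O((\vartheta r)^{-j})$ for $j\le2$. Add to $c_0$ the function
\[
\sum_{A,B}t_{AB}\,\zeta_A(x)\zeta_B(y)\,(x-x_A)\cdot(y-y_B),\qquad 0\le t_{AB}\le t_0 .
\]
Its $C^2$ norm is less than $\epsilon/2$ for some $t_0>0$ independent of $r$. Put $M_t=D^2_{xy}c_0(x_A,y_B)+t\,\mathrm{Id}$. As $\det M_t$ is a monic polynomial of degree $n$, we can choose $t=t_{AB}$ with $|\det M_t|\ge t_0^n/C(n)$. Then $\|M_t^{-1}\|\le K/2$, with $K$ independent of $r,A,B$. For small $r$ the new mixed Hessian is within $1/(2K)$ of $M_t$ on $A\times B$. Thus ii) holds, and it survives $C^2$-small perturbations.

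It remains to see that costs without cycles are dense in $C^\infty$. Given a configuration of distinct points, take a smooth $\zeta$ equal to $1$ near $(x_1,y_1)$ and to $0$ near the other $2k-1$ pairs in $\Gamma_c$. Then $\Gamma_{c+t\zeta}=\Gamma_c+t$ near some compact neighborhood $W$ of the configuration. By Sard's theorem, $c+t\zeta$ has no cycle in $W$ for almost every $t$. So having no cycle in $W$ is an open and dense condition in $C^\infty$. Countably many sets $W$ cover all configurations, and Baire's theorem applies.
\end{proof}

A \emph{bond} is a pair $e=(A,B)$ of these cubes. Its \emph{label} is $b(e)=1$ if $B\subset B_0$ and $b(e)=0$ otherwise. A \emph{jet} is a triple $(x,v,\xi)\in\R^n\times\R\times\R^n$, and $x$ is its \emph{base point}. The jets $(x,v,\xi)$ and $(y,v',\xi')$ are \emph{linked by $e$} if
\[
(x,y)\in A\times B,\quad v+v'=c_1(x,y),\quad \xi=\nabla_xc_1(x,y),\quad\xi'=\nabla_yc_1(x,y).
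\]
By ii), a given bond links a given jet to at most one jet. A \emph{chain} is a finite sequence of jets in which consecutive jets are linked by a bond, and consecutive bonds are different. A set of jets is \emph{$R'$-Lipschitz} if any two of its members satisfy
\[
|v-\tilde v|+|\xi-\tilde\xi|\le R'|x-\tilde x|.
\]

\begin{lemma}\label{l:chains}
Given $R'$ and $T\in\mathbb N$, there is $d>0$ such that the base points of every $R'$-Lipschitz chain with at most $4T$ links are at mutual distances greater than $d$.
\end{lemma}

\begin{proof}
For each of the finitely many sequences of bonds, these chains form a compact set. It therefore suffices to exclude a repeated base point. Take a repetition with the fewest links in between. The two jets coincide by the Lipschitz condition. There are more than two links in between, since a pair of base points determines its bond. The linking relations now say that this part of the chain is a cycle of $c_1$, which is impossible.
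\end{proof}

\subsection{Waves}
Let $P(h)=\exp\big(\sum_{j=1}^n\cos2\pi h_j\big)$. This function is $\mathbb Z^n$-periodic, and all its Fourier coefficients are positive.

\begin{lemma}\label{l:waves}
Given $\epsilon,\beta\in(0,1)$, there is $\kappa>0$ with the following property. For every $d>0$ there are disjoint closed cubes $Q_1,\dots,Q_I\subset X^\circ$ of diameter at most $d$ and, for every large $L$, a function $g=g_L\in C_c^\infty(X^\circ)$, smooth functions $0\le\zeta_{s,i}\le1$ supported in $Q_i$ $(1\le s\le L)$, and integer powers of two
\[
\rho_1>r_{1,1}>\dots>r_{1,I}>\rho_2>r_{2,1}>\dots>r_{L,I}>\rho_{L+1},
\]
such that the following holds with $a=\kappa/\sqrt L$.
\begin{enumerate}[label=\roman*)]
\item $|D^2g|\le\epsilon$, and $\|g\|_{C^1}\to0$ as $L\to\infty$.
\item $\rho_1\le1/L$, each number in the list is at most the third power of the preceding one, and $r_{s,i}\|\nabla\zeta_{s,i}\|_\infty\le1/L$.
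\item For every $s$, the set $\bigcup_i\{\zeta_{s,i}=1\}$ has measure at least $1-\beta$.
\item With $r=r_{s,i}$,
\[
\frac{\tau_g(x+rh,x+rh')}{ar^2}=\zeta_{s,i}(x)\,\tau_P\Big(\frac xr+h,\frac xr+h'\Big)+o(1)
\]
as $L\to\infty$, uniformly in $s,i,x$ and for bounded $h,h'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the cubes, and smooth functions $0\le\zeta_i\le1$ supported in $Q_i$, so that $\bigcup_i\{\zeta_i=1\}$ has measure at least $1-\beta/2$. Use the Euclidean norm on matrices. Let $0\le\vartheta\le1$ be smooth, with $\vartheta(M)=1$ for $|M|\le\epsilon/4$ and $\vartheta(M)=0$ for $|M|\ge\epsilon/2$.

We choose the scales in the order listed and set $g=\sum w_{s,i}$. Writing $g_<$ for the sum of the waves preceding $w_{s,i}$, we define
\[
\zeta_{s,i}=\zeta_i\,\vartheta(D^2g_<),\qquad w_{s,i}(x)=ar^2\zeta_{s,i}(x)P(x/r),\qquad r=r_{s,i}.
\]
As $r\to0$ we have $\|w_{s,i}\|_{C^1}\to0$ and $D^2w_{s,i}=a\zeta_{s,i}D^2P(\cdot/r)+O(r)$, which tends weakly to zero. Put $C_P=\|D^2P\|_\infty$. We may take $r$ so small that ii) holds, that $|D^2w_{s,i}|\le2aC_P$, and that
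\begin{equation}\label{e:L2}
\|D^2(g_<+w_{s,i})\|_{L^2}^2\le\|D^2g_<\|_{L^2}^2+2a^2C_P^2|Q_i|.
\end{equation}
We also require $r\|g_<\|_{C^3}\le a/L$ and $\|w_{s,i}\|_{C^1}\le a\tilde r^2/(L^2I)$, where $\tilde r$ is the scale preceding $r$. These two requirements make the earlier and the later waves negligible in iv). Together with ii), they give iv) and $\|g\|_{C^1}\to0$.

On the support of $w_{s,i}$ we have $|D^2g_<|\le\epsilon/2$. By induction, $|D^2g|\le\epsilon/2+2aC_P\le\epsilon$ for large $L$.

Finally, let $g^s$ be the sum of the waves with first index less than $s$. On $Q_i$ we have $\zeta_{s,i}=\zeta_i\vartheta(D^2g^s)$. By \eqref{e:L2}, $\|D^2g^s\|_{L^2}^2\le2\kappa^2C_P^2$. Hence $\{|D^2g^s|>\epsilon/4\}$ has measure at most $32\kappa^2C_P^2/\epsilon^2$. Choosing $\kappa$ so that this is at most $\beta/2$ gives iii). This choice does not involve $d$.
\end{proof}

\section{Limit Networks}\label{s:net}

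Fix a cost $c_1$ and labelled bonds as in Lemma~\ref{l:bonds}, disjoint closed cubes $Q_1,\dots,Q_I\subset X^\circ$, and positive numbers $\delta,\beta,\eta,N,\gamma_*,R'$. In the next definition, $p_e$ represents the signed flow through the bond $e$. The function $\gamma_{i,b}$ measures the oscillation at the frequency of $Q_i$, as seen through bonds with label $b$.

\begin{definition}\label{d:net}
A \emph{network} consists of:
\begin{itemize}
\item a compact metric space $\Omega=\Omega_X\sqcup\Omega_Y$ of \emph{states}, each carrying a jet that depends continuously on the state, with base point in $\overline{X^\circ}$ or $\overline{Y^\circ}$ respectively;
\item a measure $\ell$ on $\Omega$ with $\ell[\Omega_X]=\ell[\Omega_Y]=1$;
\item for each bond $e$, a bounded Borel function $p_e:\Omega\to\R$ and a measure $\sigma_e$ on $\Omega_X\times\Omega_Y$ whose marginals are the restrictions of $|p_e|\ell$;
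\item Borel functions $\gamma_{i,b}:\Omega\to[0,\infty]$, for $1\le i\le I$ and $b\in\{0,1\}$.
\end{itemize}
With $m=\sum_e|p_e|$, we require the following properties.
\begin{enumerate}[label=(N\arabic*),leftmargin=40pt]
\item \emph{Flow.} The integral of $|\sum_ep_e|$ over each of $\Omega_X,\Omega_Y$ is at most $\eta$, and
\[
\int_{\Omega_X}\Big|\sum_{b(e)=1}p_e\Big|\,d\ell\ge\delta-\eta,\qquad\int_{\Omega_X}m\,d\ell\le2 .
\]
Also, $\int_Wm\,d\ell\le\delta/8$ whenever $W\subset\Omega_X$ and $\ell[W]\le5\beta$.
\item \emph{Transport.} For $\sigma_e$-a.e.\ $(\omega,\omega')$, the two jets are linked by $e$, the numbers $p_e(\omega),p_e(\omega')$ are nonzero and have the same sign, and
\[
\frac{\gamma_{i,b(e)}(\omega)}{|p_e(\omega)|}=\frac{\gamma_{i,b(e)}(\omega')}{|p_e(\omega')|}\qquad\text{for all }i.
\]
The jets of the states in the support of $m\ell$ form an $R'$-Lipschitz set.
\item \emph{Creation.} At a.e.\ state with base point outside $Q_i$ we have $\gamma_{i,0}=\gamma_{i,1}$. Outside a set of measure at most $\beta$, each state of $\Omega_X$ has its base point in some $Q_i$ and satisfies $\max_b\gamma_{i,b}\ge\gamma_*$ for that $i$.
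\item \emph{Energy.} On $\Omega_X$ we have $\sum_i\gamma_{i,0}^{4/n}\le N$ outside a set of measure at most $3\beta$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{p:net}
There is $T\in\mathbb N$, depending only on $n,\delta,\beta,N,\gamma_*$, such that no network exists if $\eta\le\delta/(16T)$ and the diameters of the $Q_i$ are at most the number $d$ of Lemma~\ref{l:chains}.
\end{proposition}

\begin{proof}
Put $\Lambda=2/(\beta\gamma_*)$ and $N'=1+N\gamma_*^{-4/n}$. Choose $T$ such that
\begin{equation}\label{e:T}
T\delta/8>\Lambda N^{n/4}(N'T)^{3/4},
\end{equation}
and suppose that a network exists.

\emph{Step 1: a walk along the flow.}
Call a state of $\Omega_X$ \emph{tame} if it lies outside the exceptional sets in (N3) and (N4) and satisfies $m\le2/\beta$. The other states of $\Omega_X$ have measure at most $5\beta$. For tame $\omega$, choose $i(\omega)$ and $b(\omega)$ measurably so that its base point lies in $Q_{i(\omega)}$ and $\gamma_{i(\omega),b(\omega)}(\omega)\ge\gamma_*$. For either value of $b$,
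\[
\sum_{b(e)=b}|p_e|\ge\Big|\sum_{b(e)=1}p_e\Big|-\Big|\sum_ep_e\Big|.
\]
By (N1), the integral of $\sum_{b(e)=b(\omega)}|p_e(\omega)|$ over the tame states is therefore at least $\delta-2\eta-\delta/8\ge3\delta/4$. After changing the signs of all $p_e$ if necessary, at least $3\delta/8$ comes from terms with $p_e(\omega)>0$. Call these pairs $(\omega,e)$ \emph{marked}.

Direct each link from $\Omega_X$ to $\Omega_Y$ if $p_e>0$, and the other way if $p_e<0$. Let $m^{\rm in}$ and $m^{\rm out}$ be the sums of $|p_e|$ over the incoming and outgoing bonds at a state. Then $|m^{\rm in}-m^{\rm out}|=|\sum_ep_e|$.

Define a walk whose first link is distributed according to the measures $\sigma_e$, restricted to marked pairs. At each later state the walk selects an outgoing bond $e$ with probability $|p_e|/\max(m^{\rm in},m^{\rm out})$, and otherwise it dies. It crosses $e$ according to the disintegration of $\sigma_e$ at the current state.

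By induction, each link has law dominated by the measures $\sigma_e$, and each arrival has density at most $m^{\rm in}$ with respect to $\ell$. So each step loses mass at most $\eta$. For $1\le j\le T$, mass at least $3\delta/8-2T\eta\ge\delta/4$ survives $2j$ links. By (N1), mass at least $\delta/8$ then arrives at tame states.

Let $w$ be a sequence of $2j$ bonds, $1\le j\le T$. Denote by $f_{w,i}$ the arrival density of the walks that start over $Q_i$ and follow $w$. We have proved
\begin{equation}\label{e:lower}
\int_{\rm tame}\sum_{w,i}f_{w,i}\,d\ell\ge T\delta/8 .
\end{equation}

\emph{Step 2: walks do not return.}
The identities in (N2) and (N3) hold along almost every walk. A bond cannot be both incoming and outgoing at one state, so the jets of such a walk form an $R'$-Lipschitz chain. By Lemma~\ref{l:chains}, it never returns to its starting cube $Q_i$ within $2T$ links.

For a.e.\ $\omega\in\Omega_X$ we can choose one such walk ending at $\omega$ for each pair $(w,i)$ with $f_{w,i}(\omega)>0$. Consider two of these walks. Their jets agree along the longest common final segment of their sequences of bonds, because a jet and a bond determine the linked jet. In particular, equal sequences $w$ give equal indices $i$. If one sequence is a proper final segment of the other, both starting jets lie on one chain. Otherwise, the two remaining initial parts join into a chain with at most $4T$ links. Lemma~\ref{l:chains} gives two conclusions:
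\begin{enumerate}[label=(\alph*)]
\item distinct pairs $(w,i)$ with $f_{w,i}(\omega)>0$ have distinct indices $i$;
\item if two of these walks are distinct and have the same length, neither visits the starting cube of the other.
\end{enumerate}

\emph{Step 3: few walks of a given length can merge.}
Among the chosen walks ending at $\omega$, consider those of length $2j$. For each of them let $\varrho$ be the product, over its links, of the value of $|p_e|$ on arrival divided by its value on departure. By (N2) and (N3), a walk starting over $Q_i$ gives $\gamma_{i,0}(\omega)\ge\varrho\gamma_*$.

Select a walk with the smallest product $\varrho_0$, and let $\omega_0$ be its initial state. If $i$ is the index of any other walk in this family, then (b) lets us apply (N2) and (N3) backwards along the selected walk. We obtain
\[
\gamma_{i,0}(\omega_0)=\gamma_{i,0}(\omega)/\varrho_0\ge\gamma_* .
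\]
The state $\omega_0$ is tame, and these indices are distinct by (a). Thus the family has at most $N'$ members. Summing over $j$, at most $N'T$ of the numbers $f_{w,i}(\omega)$ are nonzero.

\emph{Step 4: conclusion.}
We claim that $f_{w,i}\le\Lambda\gamma_{i,0}$ a.e. Restrict to walks that start over $Q_i$ and follow $w$. At a marked pair we have $|p_e|\le2/\beta$ and $\gamma_{i,b(e)}\ge\gamma_*$. So the law of the first link is at most
\begin{equation}\label{e:dom}
\Lambda\,\frac{\gamma_{i,b(e)}}{|p_e|}\,\sigma_e ,
\end{equation}
where, by (N2), the ratio may be evaluated at either end. This bound implies that the arrival density is at most $\Lambda\gamma_{i,b(e)}$. The arrival is outside $Q_i$, so the label is irrelevant there by (N3). The law of the next link therefore satisfies \eqref{e:dom} again, and the claim follows by induction.

At a.e.\ tame state, Steps 2 and 3 now bound $\sum_{w,i}f_{w,i}$ by $\Lambda\sum_{i\in I'}\gamma_{i,0}$, for some set $I'$ of at most $N'T$ indices. For $n<4$ use H\"older's inequality, and for $n\ge4$ use $\sum\gamma_i\le(\sum\gamma_i^{4/n})^{n/4}$. In both cases the last sum is at most $N^{n/4}(N'T)^{3/4}$. This contradicts \eqref{e:T} and \eqref{e:lower}.
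\end{proof}

\section{Generic Uniqueness of Optimal Plans}\label{s:blow}

Let $\varpi:(0,\infty)\to[0,1]$ tend to zero at infinity. Denote by $\mathcal M_\varpi$ the probabilities, on $X$ or on $Y$, with a Lebesgue density $m$ such that $\int(m-t)_+\le\varpi(t)$ for all $t>0$. These classes are weakly compact by the Dunford--Pettis theorem. Their members give mass at most $t|W|+\varpi(t)$ to a set $W$.

Fix $\delta>0$ and closed boxes $A_0\subset X^\circ$, $B_0\subset Y^\circ$. Let $\mathcal N=\mathcal N(\varpi,A_0,B_0,\delta)$ be the set of costs $c\in C^2(X\times Y)$ for which some $\mu,\nu\in\mathcal M_\varpi$ have optimal plans $\pi^\pm\in\mathcal A(\mu,\nu)$ with
\begin{equation}\label{e:gap}
\pi^+[A_0\times B_0]-\pi^-[A_0\times B_0]\ge\delta .
\end{equation}

\begin{proposition}\label{p:main}
The set $\mathcal N$ is closed and nowhere dense in $C^2(X\times Y)$.
\end{proposition}

Closedness follows from the compactness of $\mathcal M_\varpi$ and the stability of optimal plans under uniform convergence of costs and weak convergence of marginals \cite[Theorem 5.20]{Vi}. Inequality \eqref{e:gap} passes to the limit because plans with absolutely continuous marginals do not charge $\partial(A_0\times B_0)$.

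For the other assertion, suppose that $\mathcal N$ contains every cost within distance $3\epsilon$ of a smooth cost $c_0$, where $0<\epsilon<1$. We will build a network that contradicts Proposition~\ref{p:net}.

\subsection{Choice of the Parameters}
For a cost $c$ in this ball and any marginals, Kantorovich duality \cite[Theorem 5.10]{Vi} gives potentials
\[
\phi_X(x)=\min_y\big[c(x,y)-\phi_Y(y)\big],\qquad\phi_Y(y)=\min_x\big[c(x,y)-\phi_X(x)\big],
\]
such that $\phi_X(x)+\phi_Y(y)=c(x,y)$ on the support of every optimal plan. Normalize $\phi_X$ to vanish at some point. On each simplex the potentials are bounded, Lipschitz and semiconcave. Extend them from each simplex with these properties and multiply by fixed cutoffs. We obtain one Lipschitz semiconcave function $\phi$ on $\R^n$, supported in a fixed ball, equal to $\phi_X$ on $X^\circ$ and to $\phi_Y$ on $Y^\circ$. Its constants are uniform over our ball of costs and over all marginals. The same is then true of the function $R(\cdot)$ in Lemma~\ref{l:lusin}.

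The order of the following choices is essential.
\begin{enumerate}[label=\arabic*.]
\item Choose $\beta\in(0,1)$ with $5\beta t+\varpi(t)\le\delta/16$ for some $t$.
\item Take $\kappa$ from Lemma~\ref{l:waves}. Put $R=R(\beta)$, $E=3C_nR^2/\kappa^2$ and $N=16E/\beta$, with $C_n$ from Lemma~\ref{l:square}. Let $\gamma_*$ be the dimensional constant of Lemma~\ref{l:creation}.
\item Take $T$ from Proposition~\ref{p:net}, and put $\eta=\delta/(16T)$.
\item Choose $\beta'>0$ with $3\beta't+\varpi(t)\le\eta/4$ for some $t$, and put $R'=R(\beta')$. Take $c_1$ and the bonds from Lemma~\ref{l:bonds}.
\item Take $d$ from Lemma~\ref{l:chains}, and then $Q_i$ and $g=g_L$ from Lemma~\ref{l:waves}.
\end{enumerate}
Let $\chi\in C_c^\infty(Y^\circ)$ take values in $[0,1]$ and equal $b(e)$ near $B$ for every bond $e=(A,B)$. For large $L$, the cost
\[
c_L(x,y)=c_1(x,y)+g_L(x)\chi(y)
\]
is within $3\epsilon$ of $c_0$. It therefore has marginals $\mu,\nu\in\mathcal M_\varpi$ and optimal plans $\pi^\pm$ satisfying \eqref{e:gap}. Let $\phi$ be its potential, and put $\phi_b=\phi-bg$ for $b\in\{0,1\}$. From now on only $L$ varies, and we usually omit it from the notation. Implicit constants do not depend on $L$.

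Let $G,\tilde\phi$ be given by Lemma~\ref{l:lusin} for $\beta$, and let $G'$ be the set it gives for $\beta'$. Let $Z'$ consist of the points of $G'$ that lie in the cubes of Lemma~\ref{l:bonds} and at which the density of $\mu$ or $\nu$ is at most $1/\beta'$. It misses measure at most $3\beta'$ in each of $X^\circ,Y^\circ$.

For $e=(A,B)$, let $\pi_e^\pm$ be the restriction of $\pi^\pm$ to the set
\[
\mathcal C_e=\{(x,y)\in(A\cap Z')\times(B\cap Z'):\ \phi(x)+\phi(y)=c_L(x,y)\},
\]
and put $\pi_e=\pi_e^++\pi_e^-$. These restrictions discard mass at most $\eta$ from $\pi^++\pi^-$ in total. Let $q_e^\pm$ be the function on $\R^n$ that equals the density of the first marginal of $\pi_e^\pm$ on $A$, the density of its second marginal on $B$, and zero elsewhere. Then $q_e^\pm\le1/\beta'$. Put $q_e=q_e^++q_e^-$.

With $b=b(e)$, the function $c_1(x,y)-\phi_b(x)-\phi_b(y)$ vanishes on $\mathcal C_e$ together with its gradient. This has two consequences. First, $\nabla\phi_b$ is uniformly Lipschitz on $G'$, so Lemma~\ref{l:bonds}~ii) shows that $\mathcal C_e$ is the graph of a map that is bi-Lipschitz uniformly in $L$. We extend it to a uniformly Lipschitz map $S_e:\R^n\to\R^n$ supported in a fixed ball. Second, for $(x,y),(x',y')\in\mathcal C_e$ we have the exact identity
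\begin{equation}\label{e:key}
\tau_{\phi_b}(x,x')+\tau_{\phi_b}(y,y')=\tau_{c_1}\big((x,y),(x',y')\big),
\end{equation}
whose right side is $O(|x-x'|^3)$.

\subsection{Blow-up at a Typical Scale}
Let $\mathcal F$ be the finite family consisting of $1_G$, the functions $q_e^\pm$ and $q_e$, and the entries of the matrices $DS_e$. They are uniformly bounded and supported in a fixed ball. Let $\E_s$ denote averaging over the dyadic cubes of side $\rho_s$. Orthogonality gives $\sum_s\|\E_{s+1}f-\E_sf\|_{L^2}^2\le\|f\|_{L^2}^2$. Combining this with Lemma~\ref{l:square}, we can choose $s=s(L)\le L$ such that
\begin{gather}
\sum_{f\in\mathcal F}\|\E_{s+1}f-\E_sf\|_{L^2}^2=O(1/L),\label{e:hom}\\
\int_{\R^n}\int_{\rho_{s+1}<|u|\le\rho_s}\frac{\tau_{\tilde\phi}(x,x+u)^2}{|u|^{n+4}}\,du\,dx\le\frac{3C_nR^2}{L}=Ea^2.\label{e:energy}
\end{gather}
Write $\bar f=\E_sf$ and $r_i=r_{s,i}$. By Lemma~\ref{l:waves}~ii), the ratios $r_i/\rho_s$, $r_i/a$ and $\rho_{s+1}/(ar_i^2)$ tend to zero.

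Let $\mathcal K=\{\theta\in L^\infty(\R^n\times\R^n):0\le\theta\le1\}$, with the weak-$*$ topology. It is compact and metrizable. For $x\in\R^n$ define $\theta^x_{i,b}\in\mathcal K$ by
\[
\theta_{i,b}^x(h,u)=\min\Big\{1,\ \frac{\big|\tau_{\phi_b}\big(x+r_ih,\ x+r_i(h+u)\big)\big|}{ar_i^2}\Big\}.
\]
The \emph{state} of a point $x\in Z$ at which $\phi$ is differentiable is
\[
\omega_L(x)=\Big((x,\phi(x),\nabla\phi(x)),\ (\bar f(x))_{f\in\mathcal F},\ (\zeta_{s,i}(x))_i,\ (\theta_{i,b}^x)_{i,b}\Big).
\]
All states lie in a fixed compact metrizable product space $\Omega=\Omega_X\sqcup\Omega_Y$, divided according to the base point. We denote its coordinates, other than the jet, by $\bar f(\omega)$, $\zeta_i(\omega)$ and $\theta_{i,b}^\omega$.

Pass to a subsequence along which the image of Lebesgue measure on $Z$ under $\omega_L$ converges to a measure $\ell$, and each $(\omega_L\times\omega_L)_\#\pi_e$ converges to a measure $\hat\pi_e$.

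\begin{lemma}\label{l:hom}
The marginals of $\hat\pi_e$ are the restrictions of $\bar q_e\ell$ to $\Omega_X$ and $\Omega_Y$. Moreover, there are sets $Z_L\subset Z$ with $|Z\setminus Z_L|\to0$ such that, for every sequence $x=x_L\in Z_L$, every $f\in\mathcal F$ and all $i,b$,
\begin{gather}
f(x+r_ih)-\bar f(x)\rightharpoonup0,\label{e:a}\\
\big[f(x+r_ih)\,f(x+r_i(h+u))-\bar f(x)^2\big]\,\theta^x_{i,b}(h,u)\rightharpoonup0\label{e:b}
\end{gather}
weakly-$*$, as functions of $h$ and of $(h,u)$ respectively.
\end{lemma}

\begin{proof}
The gradient of $\phi_b$ is bounded in $BV$ by semiconcavity. By Poincar\'e's inequality, the jet $j(x)=(x,\phi_b(x),\nabla\phi_b(x))$ satisfies
\begin{equation}\label{e:BV}
\|j-\E_{s+1}j\|_{L^1}=O(\rho_{s+1})\quad\text{on bounded sets.}
\end{equation}

For continuous $F:\Omega\to\R$, extend $F\circ\omega_L$ by zero outside $Z$. We claim that $F\circ\omega_L-\E_{s+1}(F\circ\omega_L)\to0$ in $L^1$. For the jet coordinates this follows from \eqref{e:BV}. It is clear for the $\bar f$, and Lemma~\ref{l:waves}~ii) gives it for the $\zeta_i$. It holds for $\iint\theta^x_{i,b}\Psi$ with $\Psi\in C_c(\R^{2n})$, since moving $x$ by $O(\rho_{s+1})$ amounts to translating $\Psi$ by $o(1)$. The Stone--Weierstrass theorem gives the claim. With \eqref{e:hom}, it implies $\int_ZF(\omega_L)(q_e-\bar q_e)\,dx\to0$, which identifies the marginals.

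Next fix $\Psi\in C_c(\R^{2n})$. We show that the pairing of \eqref{e:b} with $\Psi$ tends to zero in $L^1(Z,dx)$. The trapezoid error is a Lipschitz function of two bounded jets. By \eqref{e:BV}, we may replace both jets in $\theta^x_{i,b}$ by their $\E_{s+1}$-averages, at a cost $O(\rho_{s+1}/(ar_i^2))=o(1)$. As a function of the pair $(x+r_ih,x+r_i(h+u))$, the modified $\theta$ is constant on products of dyadic cubes of side $\rho_{s+1}$. On each such product $\Psi$ oscillates by $o(1)$. So both factors $f$ may be replaced by $\E_{s+1}f$, again at a cost $o(1)$. Finally,
\[
\E_{s+1}f(x+r_ih)-\bar f(x)\to0\quad\text{in }L^1_{\rm loc}(dx\,dh),
\]
by \eqref{e:hom} and $r_i/\rho_s\to0$. This proves the assertion for \eqref{e:b}, and the same argument without $\theta$ treats \eqref{e:a}. A diagonal argument over a countable dense family of test functions gives the sets $Z_L$.
\end{proof}

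Since $\theta_{i,b}^{x+r_ih_0}(h,u)=\theta^x_{i,b}(h+h_0,u)$, the law of each $\theta_{i,b}^\omega$ under $\ell$ is invariant under translations in $h$. By Lemma~\ref{l:mean}, for a.e.\ $\omega$ it has a mean:
\[
\theta^\omega_{i,b}(th,u)\rightharpoonup\Sigma^\omega_{i,b}(u)\qquad\text{as }t\to\infty .
\]
We define
\begin{equation}\label{e:gamma}
\gamma_{i,b}(\omega)=\Big(\inf_{|\det M|=1}\int_{\R^n}\frac{\Sigma_{i,b}^\omega(u)^2}{|Mu|^{n+4}}\,du\Big)^{n/4},\qquad p_e=\bar q_e^{\,+}-\bar q_e^{\,-}.
\end{equation}
The infimum is Borel, because the integral is lower semicontinuous in $(\Sigma,M)$ and the matrices $M$ form a $\sigma$-compact set. Finally, let $\sigma_e=(|p_e|/\bar q_e)\hat\pi_e$, with the ratio evaluated at the first state. We now verify Definition~\ref{d:net}.

\begin{lemma}\label{l:transport}
The marginals of $\sigma_e$ are the restrictions of $|p_e|\ell$, and \emph{(N2)} holds.
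\end{lemma}

\begin{proof}
Take $(\omega,\omega')$ in the support of $\hat\pi_e$ such that $\bar q_e(\omega)>0$ and all means exist at both states. This holds $\hat\pi_e$-a.e. The marginals of $\pi_e$ have bounded densities, so there are pairs $(x,y)=(x_L,y_L)\in\mathcal C_e\cap(Z_L\times Z_L)$ whose states converge to $(\omega,\omega')$. As $g\to0$ in $C^1$, the limit jets are linked by $e$. Every jet in the support of $m\ell$ is likewise a limit of jets of $\phi$ on $G'$, so these jets form an $R'$-Lipschitz set.

Fix $i$, write $r=r_i$, and let $J=\overline{DS_e}(\omega)$. By \eqref{e:a}, the uniformly Lipschitz maps
\[
S^L(h)=\big(S_e(x+rh)-y\big)/r
\]
converge locally uniformly to $h\mapsto Jh$. They carry the rescaled first marginal of $\pi_e^\pm$ to the rescaled second marginal. By the bi-Lipschitz property, $|h|=O(|S^L(h)|)$ on the set carrying these first marginals. Passing to the limit with \eqref{e:a}, for $\Psi\in C_c(\R^n)$ and all large $H$ we get
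\[
\bar q_e^{\,\pm}(\omega')\int\Psi=\bar q_e^{\,\pm}(\omega)\int_{|h|\le H}\Psi(Jh)\,dh .
\]
Since $\bar q_e(\omega)>0$ and the left side does not depend on $H$, the matrix $J$ is invertible. Hence
\begin{equation}\label{e:jac}
\bar q_e^{\,\pm}(\omega')=\bar q_e^{\,\pm}(\omega)/|\det J| .
\end{equation}
Thus $p_e/\bar q_e$ has the same value at both ends. This proves the statements about marginals and signs.

Now change variables in the same way for pairs of points, using $\pi_e\otimes\pi_e$. Let $b=b(e)$. By \eqref{e:key} and $r/a\to0$, for bounded $h,h'$ with $x+rh$ and $x+rh'$ in the domain of the graph $\mathcal C_e$,
\[
\theta^y_{i,b}\big(S^Lh,\ S^Lh'-S^Lh\big)=\theta^x_{i,b}(h,h'-h)+o(1).
\]
Apply \eqref{e:b} with $f=q_e$ at both $x$ and $y$. For $\Psi\in C_c(\R^{2n})$ we obtain
\[
\bar q_e(\omega')^2\iint\Psi\,\theta^{\omega'}_{i,b}=\bar q_e(\omega)^2\iint\Psi(Jh,Ju)\,\theta^\omega_{i,b}(h,u)\,dh\,du .
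\]
By \eqref{e:jac}, this says that $\theta_{i,b}^{\omega'}(Jh,Ju)=\theta_{i,b}^\omega(h,u)$. Taking means gives $\Sigma^{\omega'}_{i,b}(Ju)=\Sigma^\omega_{i,b}(u)$. A linear change of variables multiplies the infimum in \eqref{e:gamma} by $|\det J|^{1-(n+4)/n}$. Therefore $\gamma_{i,b}(\omega')=\gamma_{i,b}(\omega)/|\det J|$, and comparison with \eqref{e:jac} completes (N2).
\end{proof}

\begin{lemma}\label{l:creation}
Property \emph{(N3)} holds with a constant $\gamma_*>0$ depending only on $n$.
\end{lemma}

\begin{proof}
Let $\omega=\lim\omega_L(x_L)$ be a state in the support of $\ell$ at which all means exist. If its base point is outside $Q_i$, Lemma~\ref{l:waves}~iv) gives $\theta^\omega_{i,0}=\theta^\omega_{i,1}$. This proves the first assertion.

By Lemma~\ref{l:waves}~iii), the closed set of states with $\zeta_i=1$ for some $i$ has measure at least $1-\beta$. Suppose that $\zeta_i(\omega)=1$, so that the base point lies in $Q_i$. We drop the index $i$, and put
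\[
\Xi_b(h,u,v)=5\sum_{j=0}^3\Big[\theta_b(h+jv,3u)+\sum_{l=0}^2\theta_b(h+jv+lu,u)\Big].
\]
Let $F_b(h)=\phi_b(x_L+rh)/(ar^2)$. Apply \eqref{e:third} to $F_0$ in the direction $u$ and to $F_1$ in the direction $v$. With $\theta_b=\theta_b^{x_L}$, we get for a.e.\ $(h,u,v)$
\[
\min\big\{1,|\Delta_u^3\Delta_v^3(F_0-F_1)(h)|\big\}\le\Xi_0(h,u,v)+\Xi_1(h,v,u).
\]
Along a subsequence, $x_L/r\to h_*$ modulo $\mathbb Z^n$. By \eqref{e:third} and Lemma~\ref{l:waves}~iv), the left side converges locally uniformly to $\min\{1,|\Delta_u^3\Delta_v^3P(h_*+h)|\}$. The right side converges weakly-$*$ to the same expression with $\theta_b=\theta_b^\omega$. In the limit inequality, replace $h$ by $th$ and let $t\to\infty$. For a.e.\ $(u,v)$ this gives
\begin{equation}\label{e:dich}
\int_{[0,1]^n}\min\{1,|\Delta_u^3\Delta_v^3P|\}\,dh\le60\big[\Sigma_0(u)+\Sigma_0(3u)+\Sigma_1(v)+\Sigma_1(3v)\big].
\end{equation}

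Let $U=\{1/4\le|u|\le1/2\}$. The left side of \eqref{e:dich} is positive for $u,v\in U$. Otherwise, since no Fourier coefficient of $P$ vanishes, every $k\in\mathbb Z^n$ would satisfy $k\cdot u\in\mathbb Z$ or $k\cdot v\in\mathbb Z$. Then $\mathbb Z^n$ would be a union of two proper subgroups, which is impossible. By compactness, the left side has a positive minimum on $U\times U$.

Take essential infima in $u$ and $v$ separately. For at least one $b$, the sum $\Sigma_b(u)+\Sigma_b(3u)$ is bounded below a.e.\ on $U$ by a positive dimensional constant. For this $b$,
\[
\int_{\R^n}\frac{\Sigma_b(u)^2}{|Mu|^{n+4}}\,du\ge\frac1{C(n)}\int_U\frac{du}{|Mu|^{n+4}} .
\]
If $|\det M|=1$, the average of $|Mu|^{-n}$ over the unit sphere is $1$, as one sees by computing the volume of $\{|Mu|\le1\}$ in polar coordinates. By Jensen's inequality, the last integral is bounded below independently of $M$. This gives $\gamma_*$.
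\end{proof}

\begin{lemma}\label{l:rest}
Properties \emph{(N1)} and \emph{(N4)} hold.
\end{lemma}

\begin{proof}
The marginals of $\pi^+-\pi^-$ vanish, and we discarded mass at most $\eta$. So $\sum_e(q_e^+-q_e^-)$ has $L^1$ norm at most $\eta$ on each of $X^\circ,Y^\circ$. By \eqref{e:gap},
\[
\int_{A_0}\sum_{b(e)=1}(q_e^+-q_e^-)\ge\delta-\eta .
\]
Averaging with $\E_s$ does not increase $L^1$ norms, and it changes the last integral by $o(1)$. This gives the first two assertions of (N1).

On $X^\circ$, the function $\frac12\sum_eq_e$ is at most the density of $\mu$. By Jensen's inequality, $\int_{\Omega_X}m\,d\ell\le2$ and $\int_{\Omega_X}(m/2-t)_+\,d\ell\le\varpi(t)$. The choice of $\beta$ completes (N1).

For (N4), fix $H,t>1$ and consider the lower semicontinuous functional on $\mathcal K$
\[
\mathcal E(\theta)=\int_{[0,1]^n}\int_{1/H<|u|<H}\frac{\theta(th,u)^2}{|u|^{n+4}}\,du\,dh .
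\]
Put $\hat\theta_i^x(h,u)=1_G(x+r_ih)\,1_G(x+r_i(h+u))\,\theta^x_{i,0}(h,u)$. For large $L$, the annuli $\{r_i/H<|u|<r_iH\}$ are disjoint and contained in $\{\rho_{s+1}<|u|\le\rho_s\}$. Also $\tau_\phi=\tau_{\tilde\phi}$ on $G\times G$. Thus \eqref{e:energy} gives $\sum_i\int_{X^\circ}\mathcal E(\hat\theta_i^x)\,dx\le E$.

Write $\lambda$ for the coordinate $\overline{1_G}$. By \eqref{e:b}, the law of $\hat\theta_i^x$ converges to that of $\lambda^2\theta_{i,0}^\omega$. Lower semicontinuity yields
\[
\sum_i\int_{\Omega_X}\lambda^4\,\mathcal E(\theta^\omega_{i,0})\,d\ell\le E .
\]
Let $t\to\infty$, using Fatou's lemma and lower semicontinuity, and then let $H\to\infty$. Taking $M=\mathrm{Id}$ in \eqref{e:gamma}, we obtain
\[
\int_{\Omega_X}\lambda^4\sum_i\gamma_{i,0}^{4/n}\,d\ell\le E .
\]
Since $\int_{\Omega_X}(1-\lambda)\,d\ell\le\beta$, we have $\lambda\ge1/2$ outside a subset of $\Omega_X$ of measure at most $2\beta$. Where $\lambda\ge1/2$, the sum exceeds $N=16E/\beta$ on a set of measure at most $\beta$. This is (N4).
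\end{proof}

Lemmas~\ref{l:transport}--\ref{l:rest} provide a network whose parameters satisfy the hypotheses of Proposition~\ref{p:net}. This contradiction completes the proof of Proposition~\ref{p:main}.

\subsection{Proof of Theorem A}
Since $\Phi$ is superlinear, for each $k\in\mathbb N$ the probabilities with $\int\Phi(m)\,d\mathrm{vol}\le k$ are uniformly integrable. They therefore belong to some class $\mathcal M_{\varpi_k}$. Let $\mathcal R$ be the complement of the union of the sets $\mathcal N(\varpi_k,A_0,B_0,1/j)$, where $j,k\in\mathbb N$ and the boxes have rational vertices. By Proposition~\ref{p:main} and Baire's theorem, $\mathcal R$ is a dense $G_\delta$ set.

Let $c\in\mathcal R$, $\mu\in\mathcal P_\Phi(X)$ and $\nu\in\mathcal P_\Phi(Y)$. Any two optimal plans agree on all products $A_0\times B_0$ of rational boxes. Both are concentrated on $X^\circ\times Y^\circ$, so they are equal. \qed

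\subsection{Discussion}
Proposition~\ref{p:main} also gives an open condition. For a fixed uniformly integrable class and a fixed tolerance, there is an open dense set of $C^2$ costs for which any two optimal plans, with common marginals in that class, are within the tolerance in $W_1$. To see this, use finitely many small boxes covering almost all the mass. This open set contains a $C^2$-dense set of smooth costs.

Both restrictions in Theorem A enter the proof at specific places. The perturbations in Lemmas~\ref{l:bonds} and \ref{l:waves} are small in $C^2$ but not in $C^3$. The class $\mathcal M_\varpi$ must be known before $c_1$ is chosen, because a walk of length $T$ has to avoid the small sets left outside the bonds. We do not know whether one residual set serves all $L^1$ densities.

\section{Plans Without Maps and Discrete Approximation}\label{s:cor}

\subsection*{Proof of Corollary B}
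Intersect the set $\mathcal R$ constructed above with the set of costs whose mixed Hessian is invertible at some interior point $(x_0,y_0)$. The latter set is open, and it is dense by Lemma~\ref{l:bonds}.

For i) we adapt an idea from \cite{MR}. Work in a closed coordinate ball $D$ centered at $x_0$. The $C^1$ map $\nabla_xc(x_0,\cdot):Y\to\R^n$ has an image with nonempty interior. By Sard's theorem, this image contains a regular value $\xi$. Since $Y$ is closed, the degree modulo $2$ of the map is zero. So $\xi$ has two distinct preimages $y_1,y_2$.

Let $\varphi(x)=\xi\cdot(x-x_0)-K|x-x_0|^2$, with $K$ so large that $c(\cdot,y)-\varphi$ has positive definite Hessian on $D$ for every $y$. The implicit function theorem gives $C^1$ maps $T_1,T_2$ near $x_0$ with
\[
T_j(x_0)=y_j,\qquad\nabla_xc(x,T_j(x))=\nabla\varphi(x).
\]
Differentiating shows that $DT_j(x_0)$ is invertible. Choose a smooth probability density $\mu$ supported in a small ball on which $T_1,T_2$ are diffeomorphisms with disjoint images. Put
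\[
\pi=\tfrac12(\mathrm{Id}\times T_1)_\#\mu+\tfrac12(\mathrm{Id}\times T_2)_\#\mu .
\]
Its second marginal has a continuous density. By convexity, $x$ minimizes $c(\cdot,T_j(x))-\varphi$ on $D$. Hence $\psi(y)=\min_D[c(\cdot,y)-\varphi]$ satisfies $\varphi(x)+\psi(y)\le c(x,y)$ on $D\times Y$, with equality $\pi$-a.e. So $\pi$ is optimal. It is the only optimal plan by Theorem A, and it is not induced by a map.

Suppose that ii) fails. Then there are marginals $\mu_k,\nu_k$ in one of the classes $\mathcal M_\varpi$ used to define $\mathcal R$, with optimal plans $\pi_{*,k}$, and $\varepsilon_k$-optimal $h_k$-plans $\pi_k$, such that $h_k,\varepsilon_k\to0$ and $W_p(\pi_k,\pi_{*,k})>\delta$. Pass to a subsequence along which both sequences of plans converge weakly. The two limits have the same marginals, which lie in $\mathcal M_\varpi$. The limit of $\pi_{*,k}$ is optimal by stability.

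By \cite[Theorem A]{Fr}, the costs of $\pi_k$ and $\pi_{*,k}$ differ by at most $\omega_c(h_k)+\varepsilon_k$, where $\omega_c$ is the modulus of continuity of $c$. So the limit of $\pi_k$ is optimal too. By the definition of $\mathcal R$ the two limits coincide. This is a contradiction, since $W_p$ metrizes weak convergence on a compact space. \qed

\appendix
\section{Semiconcave Functions and Stationary Fields}

\begin{lemma}\label{l:lusin}
Consider functions $\phi$ on $\R^n$ that are supported in a fixed ball and are Lipschitz and semiconcave with fixed constants. For every $\beta>0$ there is $R=R(\beta)$ such that each of them admits a compact set $G\subset Z$ and a function $\tilde\phi\in C_c^{1,1}(\R^n)$ with the following properties: $|Z\setminus G|\le\beta$; the function $\phi$ is differentiable on $G$ and has the same jets there as $\tilde\phi$; the jets of $\tilde\phi$ form an $R$-Lipschitz set; and $\|D^2\tilde\phi\|_{L^2}\le R$.
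\end{lemma}

\begin{proof}
For a fixed $C$, the function $f=C|x|^2-\phi$ is convex, and the measure $\Delta f$ has uniformly bounded mass on each bounded set. Use the weak type estimate for the maximal function. Outside a subset of $Z$ of measure $O(1/t)$, the function $f$ is differentiable at $x$ and $\Delta f[B_r(x)]\le tr^n$ for all $r\le2\operatorname{diam}Z$.

At such a point, the nonnegative convex function $f-f(x)-\nabla f(x)\cdot(\,\cdot-x)$ has average $O(tr^2)$ on $\partial B_r(x)$, by the divergence theorem. By convexity it is $O(tr^2)$ on $B_{r/2}(x)$. Choose $t$ large, and let $G$ be a compact set of such points with $|Z\setminus G|\le\beta$. These Taylor estimates give the hypotheses of Whitney's $C^{1,1}$ extension theorem \cite[Chapter VI]{St} for $\phi$ on $G$, with uniform constants. Multiply the extension by a fixed cutoff equal to $1$ near $Z$.
\end{proof}

\begin{lemma}\label{l:square}
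There is a dimensional constant $C_n$ such that every $f\in C_c^{1,1}(\R^n)$ satisfies
\[
\iint\frac{\tau_f(x,x+u)^2}{|u|^{n+4}}\,dx\,du\le C_n\|D^2f\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
The operator $f\mapsto\tau_f(\cdot,\cdot+u)$ has Fourier multiplier $k(\xi\cdot u)$, where $k(t)=e^{it}-1-\frac{it}2(1+e^{it})$. Since $k(t)=O(\min\{|t|^3,|t|\})$, the integral $\int|k(\xi\cdot u)|^2|u|^{-n-4}du$ converges. By scaling and rotation it equals a constant times $|\xi|^4$. Apply Plancherel's theorem.
\end{proof}

\begin{lemma}\label{l:mean}
Consider a finite Borel measure on $\mathcal K$ that is invariant under the translations $\theta\mapsto\theta(\cdot+h_0,\cdot)$. For almost every $\theta$, the functions $\theta(th,u)$ converge weakly-$*$, as $t\to\infty$, to a function of $u$ alone.
\end{lemma}

\begin{proof}
The multiparameter ergodic theorem \cite[Section 7.1]{JKO} states that almost every realization $V$ of a bounded stationary random field on $\R^n$ has a mean value: $V(t\,\cdot)$ converges weakly to a constant, which may depend on the realization. Apply it to
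\[
V(h_0)=\iint\theta(h_0+h,u)\Psi_1(h)\Psi_2(u)\,dh\,du ,
\]
where $\Psi_1\in C_c(\R^n)$ has integral $1$ and $\Psi_2$ runs over a countable dense subset of $L^1(\R^n)$. After rescaling, the convolution with $\Psi_1$ acts at scale $1/t$, so it does not affect the weak limit.
\end{proof}

\end{document}
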